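\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Random Bures states from a conditioned pair\\ of Ginibre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osipov, Sommers and \.Zyczkowski showed that $(\one+U)AA^\dagger(\one+U^\dagger)$, divided by its trace, is distributed according to the Bures measure when $A$ is a square complex Ginibre matrix and $U$ is an independent Haar unitary matrix. A short proof of this theorem is given. Two independent Ginibre matrices are conditioned to have the same Gram matrix, and the distribution of their sum is read off in two ways. Neither the Cayley transform nor any formula for the Haar measure is needed. The argument also yields the Bures volume of the set of complex states, and a variant of it proves the corresponding theorem for real states.
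\end{abstract}

\section{Introduction}

A probability measure on quantum states is most useful when one knows how to sample from it. For the Hilbert--Schmidt measure on density matrices of size $N$ this is easy: one normalises $AA^\dagger$, where $A$ is a square complex Ginibre matrix \cite{ZS01}. Throughout this paper a {\sl Ginibre matrix}, real or complex, is one with density proportional to $\exp(-\Tr AA^\dagger)$.

A second natural choice is the {\sl Bures measure} \cite{Ha98,SZ03}, the normalised Riemannian volume of the distance
\[
D_B(\rho,\sigma)=\Big[2-2\Tr\big(\sqrt\rho\,\sigma\sqrt\rho\big)^{1/2}\Big]^{1/2}.
\]
It is a common prior in Bayesian state estimation. The main result of Osipov, Sommers and \.Zyczkowski \cite{OSZ} is the following way to sample from it.

\medskip\noindent
{\bf Theorem 1} \cite{OSZ}. {\sl Let $N\ge1$. Draw independently a) a complex $N\times N$ Ginibre matrix $A$ and b) a matrix $U$ from the Haar measure on $U(N)$. Then
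\begin{equation}\label{recipe}
\rho_B=\frac{(\one+U)AA^\dagger(\one+U^\dagger)}{\Tr[(\one+U)AA^\dagger(\one+U^\dagger)]}
\end{equation}
is distributed according to the Bures measure on complex density matrices of size $N$.}
\medskip

The proof in \cite{OSZ} writes the Bures density as an integral over an auxiliary Hermitian matrix $H$, as in \cite{SZ03}. An $H$-dependent change of the variable $A$ then produces the Jacobian $\det(\one+H^2)^{-N}$. A separate lemma, proved by pulling back the metric of $U(N)$, identifies this weight with the Haar measure in the Cayley coordinates $U=(\one-iH)/(\one+iH)$. Later accounts \cite{ZPNC,FK16,SK19} quote the result, and we know of no other proof for finite $N$.

Our aim is to replace these changes of variables by the polarisation identity
\begin{equation}\label{polarisation}
B^\dagger B-A^\dagger A=X^\dagger Y+Y^\dagger X,
\qquad X=\frac{B+A}{\sqrt2},\quad Y=\frac{B-A}{\sqrt2}.
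\end{equation}
Take independent Ginibre matrices $A,B$ and condition on the vanishing of (\ref{polarisation}). The left side vanishes when $B=UA$ with $U$ unitary, and then $X$ is proportional to $(\one+U)A$. The right side is Gaussian for fixed $X$, and its density at zero is, up to a constant, the Bures weight of $XX^\dagger$. The proof consists in comparing these two descriptions.

For $N=1$, identity (\ref{polarisation}) expresses the classical fact that the Laplace distribution is both a difference of exponential variables and a mixture of Gaussians; see for instance \cite{DB15}. The spectrum of a difference of Wishart matrices was studied in \cite{KC20}. The link between the Bures metric and $X^\dagger Y+Y^\dagger X$, the variation of $X^\dagger X$ in the direction $Y$, belongs to Uhlmann's geometry of purifications \cite{Uh93}. What we add is the use of this conditioning to obtain (\ref{recipe}).

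Section~\ref{sec2} recalls the Bures density and three standard facts. Theorem~1 is proved in section~\ref{sec3}, and its real counterpart in section~\ref{sec4}. The appendix verifies the case of the Wishart formula used for Theorem~1. The moments of purity, which are computed in \cite{OSZ} independently of Theorem~1, are not considered here.

\section{Measures on positive matrices}\label{sec2}

We put $\beta=2$ for complex matrices and $\beta=1$ for real ones. On Hermitian, respectively real symmetric, matrices $dW$ denotes the Lebesgue measure of the Euclidean norm $(\Tr W^2)^{1/2}$. The function $\Theta(W)$ equals $1$ if $W$ is positive definite and $0$ otherwise. Angular brackets denote the average over all random matrices inside them.

For a matrix $W>0$ with eigenvalues $\lambda_1,\dots,\lambda_N$ define the Bures weight
\begin{equation}\label{weight}
w_\beta(W)=\prod_i(2\lambda_i)^{-1/2}\prod_{i<j}(\lambda_i+\lambda_j)^{-\beta/2}.
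\end{equation}
The Bures measure is then \cite{Ha98}, \cite[section III]{SZ03}
\begin{equation}\label{bures}
d\mu_B(\rho)\ \propto\ w_\beta(\rho)\,\Theta(\rho)\,\delta(\Tr\rho-1)\,d\rho .
\end{equation}
This is also the starting point of \cite{OSZ}, where it is written in terms of eigenvalues and so carries the usual extra factor $\prod_{i<j}|\lambda_i-\lambda_j|^\beta$. We shall use three standard facts.

\medskip\noindent
(i) {\sl Wishart formula} \cite[chapter 3]{Fo10}. If $A$ is an $N\times M$ Ginibre matrix with $M\ge N$, the density of $AA^\dagger$ is proportional to $(\det W)^{\beta(M-N+1)/2-1}e^{-\Tr W}\Theta(W)$. In particular, for a square complex Ginibre matrix both $AA^\dagger$ and $A^\dagger A$ have the density
\begin{equation}\label{wishart}
q(W)=c\,e^{-\Tr W}\,\Theta(W).
\end{equation}
The value of the constant $c$ will not be needed.

\medskip\noindent
(ii) {\sl Polar decomposition.} If $B=U\sqrt{B^\dagger B}$ is a square complex Ginibre matrix, then $U$ is Haar distributed and independent of $B^\dagger B$. Indeed, multiplying $B$ on the left by an independent Haar unitary matrix changes neither the law of $B$ nor the matrix $B^\dagger B$.

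\medskip\noindent
(iii) {\sl Division by the trace.} If $W$ has density proportional to $h(W)e^{-\Tr W}\Theta(W)$ with $h$ homogeneous, then $\rho=W/\Tr W$ has density proportional to $h(\rho)$ on the set of states. Indeed, on writing $W=t\rho$ with $t=\Tr W$, the measure factorises.

\section{Complex Bures states by conditioning}\label{sec3}

{\bf Proof of Theorem 1.} Let $A,B$ be independent complex $N\times N$ Ginibre matrices. The matrices $X,Y$ in (\ref{polarisation}) arise from them by an orthogonal transformation, so they too are independent Ginibre matrices. Put
\[
D=B^\dagger B-A^\dagger A=X^\dagger Y+Y^\dagger X .
\]
Let $\delta_\eps$ be the uniform probability density on the ball of radius $\eps$ about zero in the space of Hermitian matrices. For a continuous function $f$ with compact support in the set of invertible matrices, we evaluate
\begin{equation}\label{I}
I(f)=\lim_{\eps\to0}\big\langle f(X)\,\delta_\eps(D)\big\rangle
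\end{equation}
in two ways.

\medskip\noindent
{\sl First fix $X$.} Take a singular value decomposition $X=V_1\,{\rm diag}(\sqrt{\lambda_i})\,V_2^\dagger$. Then $G=V_1^\dagger YV_2$ is a Ginibre matrix and
\[
(V_2^\dagger DV_2)_{ij}=\sqrt{\lambda_i}\,G_{ij}+\sqrt{\lambda_j}\,\overline{G_{ji}} .
\]
The diagonal entries, together with $\sqrt2$ times the real and imaginary parts of the entries with $i<j$, are orthonormal coordinates of $D$. They are independent centred Gaussian variables, with variances $2\lambda_i$ and $\lambda_i+\lambda_j$ respectively. So the conditional density of $D$ is continuous and has its maximum at zero, where it equals $(2\pi)^{-N^2/2}w_2(XX^\dagger)$. This maximum is bounded on the support of $f$, and bounded convergence gives
\begin{equation}\label{first}
I(f)=(2\pi)^{-N^2/2}\,\big\langle f(X)\,w_2(XX^\dagger)\big\rangle .
\end{equation}

\medskip\noindent
{\sl Now fix $A$ instead.} By (i) and (ii), the conditional density of $D$ at a point $K$ is $q(A^\dagger A+K)$, and $B=U\sqrt{A^\dagger A+D}$ with $U$ Haar distributed and independent of $(A,D)$. Thus
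\[
\big\langle f(X)\,\delta_\eps(D)\big\rangle=
\bigg\langle\int dK\,\delta_\eps(K)\;q(A^\dagger A+K)\,
f\bigg(\frac{A+U\sqrt{A^\dagger A+K}}{\sqrt2}\bigg)\bigg\rangle ,
\]
the integrand being zero where $q$ vanishes. The function multiplying $\delta_\eps(K)$ is bounded by $c\max|f|$. It is continuous at $K=0$ whenever $A^\dagger A>0$, that is, almost surely. By bounded convergence the limit is obtained by setting $K=0$. Since $\sqrt{A^\dagger A}$ and $A$ differ by a unitary factor on the left, invariance of the Haar measure lets us replace $U\sqrt{A^\dagger A}$ by $UA$. Hence
\begin{equation}\label{second}
I(f)=c\,\bigg\langle e^{-\Tr A^\dagger A}\,f\bigg(\frac{(\one+U)A}{\sqrt2}\bigg)\bigg\rangle
=c\,2^{-N^2}\bigg\langle f\bigg(\frac{(\one+U)A}{2}\bigg)\bigg\rangle ,
\end{equation}
where the extra Gaussian factor has been absorbed by the dilation $A\to A/\sqrt2$.

\medskip\noindent
{\sl Comparison.} Equations (\ref{first}) and (\ref{second}) give
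\begin{equation}\label{key}
\Big\langle f\big(\tfrac12(\one+U)A\big)\Big\rangle
=c^{-1}(2/\pi)^{N^2/2}\,\big\langle f(X)\,w_2(XX^\dagger)\big\rangle .
\end{equation}
The matrix $\one+U$ is almost surely invertible, because $e^{i\theta}U$ has the law of $U$ and, for each $U$, only finitely many phases make $\one+e^{i\theta}U$ singular. Both sides of (\ref{key}) are therefore integrals against locally finite measures on the invertible matrices. Our test functions determine such measures, so (\ref{key}) holds for every measurable $f\ge0$. Taking $f(X)=g(XX^\dagger)$ and using (\ref{wishart}), we find that $W=\frac14(\one+U)AA^\dagger(\one+U^\dagger)$ has the density
\begin{equation}\label{density}
(2/\pi)^{N^2/2}\,w_2(W)\,e^{-\Tr W}\,\Theta(W).
\end{equation}
By (iii), $\rho_B=W/\Tr W$ is distributed according to (\ref{bures}). \hfill$\square$

\medskip
Two further known results can be read off. First, the Bures volume of the set of complex states is $V_B=2^{1-N^2/2}\int w_2(\rho)\Theta(\rho)\delta(\Tr\rho-1)\,d\rho$, see \cite[eq.~(3.9)]{SZ03}. The density (\ref{density}) integrates to one and $w_2$ is homogeneous of degree $-N^2/2$, so this integral equals $(\pi/2)^{N^2/2}/\Gamma(N^2/2)$. We recover the formula of Sommers and \.Zyczkowski \cite[eq.~(4.12)]{SZ03},
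\[
V_B=\frac{2^{1-N^2}\pi^{N^2/2}}{\Gamma(N^2/2)} .
\]

Second, let $M\ge N$ be an integer and put $f(X)=g(XX^\dagger)|\det X|^{2(M-N)}$ in (\ref{key}). By (i), the left side now describes the construction (\ref{recipe}) with $A$ of size $N\times M$ and with the Haar measure weighted by $|\det(\one+U)|^{2(M-N)}$. The right side shows that the resulting state has density proportional to $(\det\rho)^{M-N}w_2(\rho)$. This is the rectangular version of the model, implicit in \cite{OSZ} and used in \cite{FK16,SK19}.

\section{Real Bures states}\label{sec4}

The real construction of \cite{OSZ} rests there on a second Cayley lemma, for the circular orthogonal ensemble. Here it follows by conditioning a single complex Ginibre matrix to have a real Gram matrix.\footnote{In the 2009 preprint of \cite{OSZ} the factors $\lambda_i+\lambda_j$ of the real case are printed with the power $-1$. The Gaussian integral evaluated there gives the power $-1/2$, in agreement with (\ref{weight}) and \cite{SZ03}.} We write $|C|=\sqrt{CC^\dagger}$.

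\medskip\noindent
{\bf Theorem 2} \cite{OSZ}. {\sl Let $A$ be a real $N\times(N+1)$ Ginibre matrix, and let $V=UU^T$, where $U$ is Haar distributed on $U(N)$ and independent of $A$. Then
\begin{equation}\label{realrecipe}
\rho_B^R=\frac{|\one+V|\,AA^T\,|\one+V^\dagger|}{\Tr\big[\,|\one+V|\,AA^T\,|\one+V^\dagger|\,\big]}
\end{equation}
is distributed according to the Bures measure on real density matrices of size $N$.}

\medskip\noindent
{\bf Proof.} The case $N=1$ is trivial, so let $N\ge2$. Take independent real $N\times N$ Ginibre matrices $X,Y$. Then $Z=X+iY$ is a complex Ginibre matrix, and
\[
Z^\dagger Z=T+iD,\qquad T=X^TX+Y^TY,\quad D=X^TY-Y^TX .
\]
Define $I(f)$ by (\ref{I}), with $f$ now a function on real invertible matrices and $\delta_\eps$ a density on real antisymmetric ones.

Fix $X$ and take its real singular value decomposition. After an orthogonal conjugation the entries of $D$ with $i<j$ become $\sqrt{\lambda_i}\,G_{ij}-\sqrt{\lambda_j}\,G_{ji}$, where $G$ is a real Ginibre matrix. They are independent centred Gaussian variables with variances $(\lambda_i+\lambda_j)/2$. As in (\ref{first}),
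\begin{equation}\label{rfirst}
I(f)\ \propto\ \Big\langle f(X)\prod_{i<j}(\lambda_i+\lambda_j)^{-1/2}\Big\rangle ,
\end{equation}
where the $\lambda_i$ are the eigenvalues of $XX^T$. Here and below the omitted constants are positive and depend only on $N$.

On the other hand $Z=U\sqrt{T+iD}$, so by (i) and (ii)
\[
\big\langle f(X)\delta_\eps(D)\big\rangle\ \propto\
\int dT\,e^{-\Tr T}\int dK\,\delta_\eps(K)\,\Theta(T+iK)\,
\Big\langle f\big(\re(U\sqrt{T+iK})\big)\Big\rangle ,
\]
with $U$ Haar distributed and the real part taken entrywise. The inner integral is bounded by $\max|f|$ and vanishes unless $T>0$. For $T>0$ it tends to $\langle f(R\sqrt T)\rangle$, where $R=\re U$. By dominated convergence
\begin{equation}\label{rsecond}
I(f)\ \propto\ \int dT\,e^{-\Tr T}\,\Theta(T)\,\big\langle f(R\sqrt T)\big\rangle .
\end{equation}

Observe that
\begin{equation}\label{VR}
\one+V=(\overline U+U)U^T=2RU^T .
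\end{equation}
The law of $V$ is invariant under multiplication by a phase, so $\one+V$, and hence $R$, is almost surely invertible. As before, the proportionality of the right sides of (\ref{rfirst}) and (\ref{rsecond}) extends to all measurable $f\ge0$, and we take $f(X)=g(XX^T)$. By (i), the weight of $T$ in (\ref{rsecond}) is proportional to the density of $AA^T$, while $XX^T$ has density proportional to $(\det W)^{-1/2}e^{-\Tr W}\Theta(W)$. Consequently $RAA^TR^T$ has density proportional to $w_1(W)e^{-\Tr W}\Theta(W)$.

Finally, $V$ is normal, so (\ref{VR}) gives $|\one+V^\dagger|=|\one+V|=2\sqrt{RR^T}=2RO$, where $O$ is an orthogonal matrix depending only on $U$. The numerator of (\ref{realrecipe}) is thus $4R(OA)(OA)^TR^T$. For fixed $U$ the matrix $OA$ has the law of $A$, and (iii) completes the proof. \hfill$\square$

\section{Concluding remarks}

The argument explains why the Bures metric appears in (\ref{recipe}). In the eigenbasis of $X^\dagger X$, the conditional density of $D$ found in section~\ref{sec3} is proportional to
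\[
\exp\bigg(-\frac12\sum_{i,j}\frac{|D_{ij}|^2}{\lambda_i+\lambda_j}\bigg),
\]
and the quadratic form in the exponent is H\"ubner's expression for the Bures line element \cite{Hu92}. The normalising factor of this Gaussian is therefore a constant multiple of the Bures volume density.

It also shows what is shared with the original proof and what is saved. For fixed $X$ the characteristic function of $D$ is $H\mapsto\exp(-\Tr H^2X^\dagger X)$, so (\ref{first}) is the Fourier counterpart of the auxiliary integral in \cite{SZ03,OSZ}. Both proofs use the Wishart formula. The $H$-dependent substitution, its Jacobian and the two Cayley lemmas are no longer needed, because $U$ enters as the polar factor of a Ginibre matrix and is Haar distributed by symmetry.

\appendix
\section{The square complex Wishart density}

We include the standard verification of (\ref{wishart}), so that the derivation of Theorem~1 from (\ref{bures}) relies on no quoted random matrix result.

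\medskip\noindent
{\bf Lemma.} {\sl If $A$ is a complex $N\times N$ Ginibre matrix, then $AA^\dagger$ and $A^\dagger A$ have the density (\ref{wishart}).}

\medskip\noindent
{\bf Proof.} As $A^\dagger$ is also a Ginibre matrix, it suffices to treat $AA^\dagger$. The function $e^{-\Tr W}\Theta(W)$ is integrable, since $\Tr W\ge(\Tr W^2)^{1/2}$ for $W>0$; let $c$ normalise it. We compare Laplace transforms at a matrix $L\ge0$. By unitary invariance we may take $L={\rm diag}(l_1,\dots,l_N)$. Then
\[
\big\langle e^{-\Tr LAA^\dagger}\big\rangle
=\prod_{i,j}\big\langle e^{-l_i|A_{ij}|^2}\big\rangle
=\prod_i(1+l_i)^{-N}
=\int e^{-\Tr LW}q(W)\,dW .
\]
The last equality follows from the scaling $W_{ij}\to W_{ij}/\sqrt{(1+l_i)(1+l_j)}$, which preserves positivity. Uniqueness of the Laplace transform gives the claim. \hfill$\square$

\end{document}
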